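# Sobolev Gradient Ascent Damps Oscillations: Total Variation Convergence to the Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev gradient ascent (SGA) computes the unregularized Wasserstein barycenter and is valued for the sharp densities it returns. Its guarantee, however, concerns the dual objective, which cannot tell the barycenter from a rapidly oscillating density with the same local averages. This paper asks whether the densities themselves converge, and proves that they do. For arbitrary bounded input densities on a cube, and any non-summable step sizes below an explicit threshold, the last iterate of unmodified SGA converges to the barycenter in total variation. The Jacobians of the transport maps converge as well. The rate depends on the inputs only through their upper bound and their $L^1$ modulus of continuity, and no rate holds in terms of the upper bound alone. For inputs of bounded variation, the rate is always at least logarithmic. It is polynomial if the barycenter is bounded below on a support of finite perimeter, and exponential if it is bounded below on the whole cube.

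## 1 Introduction

Optimal transport (OT) provides a way to average images and shapes without superposing them. Given probability measures $\mu_1,\dots,\mu_m$ and positive weights $\alpha_i$ summing to one, the Wasserstein barycenter of Agueh & Carlier (2011) minimizes
$$\mathcal B(\nu)=\sum_{i=1}^m\frac{\alpha_i}{2}W_2^2(\mu_i,\nu).\tag{1}$$
For absolutely continuous inputs the minimizer $\tilde\nu$ is unique. A main reason to solve (1) without regularization is that its density is then free of blur. Kim, Zhou, Zhu & Chen (2026) do so by Sobolev gradient ascent (SGA) on an unconstrained dual problem, and they obtain visibly sharper pictures than entropic solvers.

This raises a question: *do the pictures converge?* A picture displays the values of a density. Objective values, Wasserstein distances and $\dot{\mathbb H}^{-1}$ residuals see only its local averages, so all of them can tend to zero while the picture fills with ever finer stripes. Blurring the output would remove the stripes at the expense of sharpness. We show that SGA removes them by itself.

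### 1.1 Literature review

Existing guarantees for exact barycenter solvers are weak in the above sense. Among primal methods, the fixed-point and Wasserstein gradient iterations are analyzed in $W_2$ (Álvarez-Esteban et al., 2016; Zemel & Panaretos, 2019), with rates for Gaussian inputs (Chewi et al., 2020). The mirror descent of Xu et al. (2026) attains the rate $O(T^{-1/2})$ for the best objective value, and its best iterates converge in $W_2$. The stability estimates of Carlier et al. (2024) are also in Wasserstein distance.

Among dual methods, Jacobs & Léger (2020) introduced $\dot{\mathbb H}^1$ ascent for two marginals and proved an ascent property under two-sided Hessian bounds on the iterates. Kim et al. (2025) enforce such bounds by projection and prove approximate stationarity. Kim et al. (2026) drop the projection and bound the best dual gap by $O(T^{-1/2})$, assuming that the iterates stay continuous and their gradients stay bounded. Ganedi & Kouhkouh (2026) avoid assumptions on the iterates for a mollified two-marginal flow, and obtain rates for the dual gap and for the transport maps in $L^q$. None of these results controls the densities in $L^1$, which requires one more derivative of the maps.

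On the analytic side, De Philippis & Figalli (2013) prove that Hessians of Monge–Ampère solutions converge strongly if the right-hand sides are bounded away from zero and infinity and converge strongly. Here strong convergence of the right-hand sides is what must be proved.

Several of our tools are borrowed. Section 3 uses the Alexandrov–Bakelman–Pucci argument (Caffarelli & Cabré, 1995) and the preservation of supersolutions by convex envelopes (Alvarez et al., 1997). Section 4 uses the weak continuity of minors (Ball, 1977), and is modeled on the damping of density oscillations in compressible fluids (Lions, 1998). It also selects good scales by a square function, as in Kristensen & Mingione (2007), and uses a form of hole filling (Widman, 1971).

### 1.2 Contribution and limitation

We prove that the densities produced by SGA converge in total variation for all bounded inputs (Theorem 3). The inputs may be discontinuous, may vanish, and may have disconnected supports. Nothing is assumed about the iterates or the barycenter. To our knowledge, no general-purpose solver for (1) was known to have this property. We also give faster rates for nondegenerate barycenters (Theorem 4), and show that a rate for the dual gap cannot by itself yield a rate for the densities (Theorem 6). The main ingredients are a second, approximate Lyapunov functional for SGA, which lives one derivative above $\dot{\mathbb H}^1$, and a quantitative regularity estimate for barycenters (Proposition 10).

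Like the analysis of Kim et al. (2026), ours concerns the iteration on functions, and makes no claim about a particular grid discretization. We work on a cube, which is the domain of the FFT implementation. The step size threshold is conservative, and we do not claim that the exponents are sharp.

### 1.3 Notations

Let $\Omega=[0,1]^d$ and $m\ge2$. Measures are identified with their densities, and **throughout we assume $\mu_i\le\Lambda$ for all $i$**. We write $f^c(y)=\min_{x\in\Omega}\{|x-y|^2/2-f(x)\}$ and $T_h=\mathrm{id}-\nabla h$. The space $\dot{\mathbb H}^1$ consists of mean-zero functions with norm $\|\nabla f\|_2$, and $\dot{\mathbb H}^{-1}$ is its dual. Matrices carry the Frobenius norm.

Potentials and densities are extended from $\Omega$ to $\mathbb R^d$ by even reflection, which turns the Neumann Laplacian into the periodic one. *Periodic* means $2\mathbb Z^d$-periodic. An unlabeled integral is the mean over a period, which for an extended function equals its integral over $\Omega$. The $L^1$ modulus of continuity is
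$$\omega(g;r)=\sup_{|z|\le r}\|g(\cdot+z)-g\|_1,\qquad \omega(r)=\max_i\omega(\mu_i;r).$$
It is subadditive in $r$ and tends to zero as $r\to0$. It is $O(r)$ for functions of bounded variation. Fix a smooth even probability density $\zeta$ supported in the unit ball, and let $[g]_r$ be the convolution of $g$ with $r^{-d}\zeta(\cdot/r)$. Then $\|g-[g]_r\|_1+r\|\nabla[g]_r\|_1\le C\omega(g;r)$.

With $a=\min_i\alpha_i$, set
$$K=\frac da,\qquad \kappa=3a^{1-d},\qquad \sigma=\frac1{(d+1)\kappa\Lambda},\qquad b=\frac{\max_i\alpha_i}{\alpha_m}.$$
Let $\mathcal S$ be the set of positive semidefinite matrices with trace at most $K$. By the AM–GM inequality, every $A\in\mathcal S$ satisfies $0\preceq\operatorname{cof}A\preceq\kappa I$, and hence $(\det A)I\preceq\kappa A$. Unless stated otherwise, $C$ denotes a constant depending only on $d$, $\Lambda$ and the weights.

## 2 Preliminary: Sobolev gradient ascent

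For $\mathbf f=(f_1,\dots,f_{m-1})$, put $f_m=-\sum_{i<m}\frac{\alpha_i}{\alpha_m}f_i$. The dual functional of Kim et al. (2026) and the associated densities are
$$\mathcal D(\mathbf f)=\sum_{i=1}^m\alpha_i\int_\Omega f_i^c\,\mathrm d\mu_i,\qquad \rho_i=(T_{f_i^c})_\#\mu_i.\tag{2}$$
They show that, on continuous potentials, $\mathcal D$ is concave, is at most $\min\mathcal B$, and has directional derivative $-\sum_{i\le m}\alpha_i\int h_i\,\mathrm d\rho_i$ in the direction $\mathbf h$. SGA is gradient ascent in $(\dot{\mathbb H}^1)^{m-1}$:
$$f_i^{(t+1)}=f_i^{(t)}+\eta_t\,\alpha_i(-\Delta)^{-1}\big(\rho_m^{(t)}-\rho_i^{(t)}\big),\qquad i<m.\tag{3}$$
Each $\rho_i^{(t)}$ is an estimate of the barycenter. We write $\tau_T=\sum_{t<T}\eta_t$.

**Issues.** A small dual gap says little about these densities. Take $m=2$, equal weights, $\mu_1=\mu_2\equiv1$, and $f_1=\cos(\pi Nx_1)/(2\pi^2N^2)$. The dual gap is $O(N^{-2})$ and the gradient has norm $O(N^{-1})$. Yet $\rho_1=1+\frac12\cos(\pi Nx_1)$, so $\|\rho_1-\tilde\nu\|_1=1/\pi$ for every $N$. Strong convergence must therefore come from the dynamics.

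## 3 Well-posedness and weak convergence

Set $u_i=|x|^2/2-f_i$ and $w_i=\Delta u_i$, so that $\sum_{i\le m}\alpha_iw_i=d$. In these variables the Poisson solve disappears, and one step of (3) reads
$$w_i^+=w_i+\eta\alpha_i(\rho_m-\rho_i)\quad(i<m),\qquad w_m^+=w_m+\eta\sum_{i<m}\frac{\alpha_i^2}{\alpha_m}(\rho_i-\rho_m).\tag{4}$$
Let $\mathcal A$ be the set of $\mathbf f\in(\dot{\mathbb H}^1)^{m-1}$ with $w_1,\dots,w_m\ge0$ as distributions on $\mathbb R^d$. On $\mathcal A$ we have $w_i\le K$, so the $f_i$ are bounded in $W^{2,p}$ for every $p<\infty$. Thus $\mathcal A$ is convex, compact in $C^1$, and contains $0$. Its elements need not be $c$-concave.

**Assumption (A).** The initialization lies in $\mathcal A$, for example $\mathbf f^{(0)}=0$, and $0<\eta_t\le\sigma/b$ for all $t$.

**Lemma 1 (Density formula).** *Let $\mathbf f\in\mathcal A$ and let $\bar u_i$ be the convex envelope of $u_i$ on $\mathbb R^d$. Put $G_i=\nabla\bar u_i$ and $A_i=DG_i$.*

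*(i) $G_i$ is $K$-Lipschitz, $G_i-\mathrm{id}$ is periodic, and $A_i\in\mathcal S$ a.e.*

*(ii) Almost everywhere on $\{\det A_i>0\}$, we have $u_i=\bar u_i$, $\nabla u_i=G_i$ and $D^2u_i=A_i$.*

*(iii) $\rho_i=\mu_i(G_i)\det A_i\le\kappa\Lambda w_i$, and $\int\phi(G_i)\det A_i=\int\phi$ for every periodic Borel $\phi\ge0$. The map $G_i$ is the Brenier map from $\rho_i$ to $\mu_i$.*

**Proposition 2 (Weak convergence).** *The functional $\mathcal D$ has a maximizer $\tilde{\mathbf f}\in\mathcal A$, and $\tilde\rho_i=\tilde\nu$ for all $i$, where tildes mark the objects attached to $\tilde{\mathbf f}$. The gap $\mathcal G(\mathbf f)=\mathcal D(\tilde{\mathbf f})-\mathcal D(\mathbf f)$ has the following properties.*

*(i) $\int|G_i-\tilde G_i|^2\tilde\nu\le C\mathcal G(\mathbf f)$ for all $\mathbf f\in\mathcal A$ and all $i$.*

*(ii) Under (A), the iterates stay in $\mathcal A$, and $\mathcal G(\mathbf f^{(t)})$ is nonincreasing and at most $C/\tau_t$.*

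*(iii) If moreover $\tilde\nu\ge\theta_0>0$ on $\Omega$, then $\mathcal G(\mathbf f^{(t)})\le Ce^{-\theta_0\tau_t/C}$.*

The oscillating example of Section 2 belongs to $\mathcal A$, so Proposition 2 leaves our question open.

## 4 Convergence in total variation

We measure the error of the densities together with that of the Jacobians of the transport maps:
$$\mathrm{Err}_T=\sum_{i=1}^m\Big(\big\|\rho_i^{(T)}-\tilde\nu\big\|_1+\int\big|A_i^{(T)}-\tilde A_i\big|\,\tilde\nu\Big).$$

**Theorem 3 (Main theorem: strong convergence of SGA).** *Under (A), whenever $\tau_T\ge2$,*
$$\mathrm{Err}_T\le C\Big(\omega\big(\tau_T^{-1/16}\big)+(\log\tau_T)^{-1/2}\Big)^{1/15}.$$
*In particular, if $\sum_t\eta_t=\infty$, then $\rho_i^{(T)}\to\tilde\nu$ in total variation, and in $L^p$ for every $p<\infty$, for each $i$.*

The theorem covers constant steps as well as annealing steps $\eta_t\propto(t+1)^{-1/2}$. The logarithm arises from regions where the barycenter density is positive but small, and from possible roughness of its support. Without these the rate improves.

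**Theorem 4 (Faster rates).** *Assume (A) and let $\Sigma=\{\tilde\nu>0\}$. Suppose that $\tilde\nu\ge\theta_0>0$ on $\Sigma$, and that $\omega(r)+\omega(\mathbf 1_\Sigma;r)\le Hr^s$ for some $s\in(0,1]$ and all $r\le1$. There are $C,\gamma>0$, depending also on $\theta_0,H,s$, such that:*

*(i) $\mathrm{Err}_T\le C\tau_T^{-\gamma}$.*

*(ii) If $\Sigma=\Omega$ up to a null set, then $\mathrm{Err}_T\le Ce^{-\gamma\tau_T}$.*

**Remark 5.** The modulus condition holds with $s=1$ if the inputs have bounded variation and $\Sigma$ has finite perimeter. Part (ii) applies to any two positive Hölder continuous inputs. Indeed, by Cordero-Erausquin (1999), the unique periodic Brenier map $\nabla\varphi$ between their extensions is a $C^1$ diffeomorphism. It commutes with the reflections and so preserves $\Omega$. Hence $\tilde\nu=(\alpha_1\mathrm{id}+\alpha_2\nabla\varphi)_\#\mu_1$ is bounded below.

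Some dependence on the regularity of the inputs is unavoidable.

**Theorem 6 (No uniform rate).** *Let $d=1$, $m=2$, $\alpha_1=\alpha_2$, $\Lambda=3/2$ and $\mathbf f^{(0)}=0$, and fix step sizes satisfying (A). For every $T$ there are densities $\frac12\le\mu_1,\mu_2\le\frac32$ such that $\sum_i\|\rho_i^{(T)}-\tilde\nu\|_1\ge1/5$.*

For such inputs $\tilde\nu\ge1/2$, because its quantile function is the average of theirs. So by Proposition 2(iii), the dual gap decays exponentially in $\tau_T$, uniformly over the same class.

### 4.1 Damping of oscillations

In (4), a large $\rho_i$ lowers $w_i$. Where $\rho_i>0$, it is a multiple of $\det A_i$, while $w_i=\operatorname{tr}A_i$. Oscillations are therefore damped if the trace and the determinant are positively correlated. For $d\ge2$ this is false pointwise. It becomes true after adding a linear combination of minors, and minors of Jacobians are weakly continuous.

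**Lemma 7 (Trace–determinant inequality).** *There are polynomials $p_M$, indexed by the minors $M$ of orders $d$ and $d-1$ and depending only on $d$ and $\kappa$, such that for all $A,P\in\mathcal S$ and $q\in[0,\Lambda]$,*
$$q\det A\,\operatorname{tr}(A-P)\ge\sigma(q\det A-q\det P)^2+\frac{q\det A}{2K}|A-P|^2+q\sum_Mp_M(P)\big(M(A)-M(P)\big).\tag{5}$$

With $P=\tilde A_i$, this inequality shows that SGA contracts a weighted $L^2$ distance between $w_i$ and $\tilde w_i$, up to terms controlled by the dual gap. To state the outcome, let
$$\Theta(r)=\omega(\tilde\nu;r)+\sum_i\omega(\tilde\nu\tilde A_i;r).$$

**Proposition 8 (Damping estimate).** *Assume (A). For $r,\theta\in(0,1]$ and $t_0\le T$, put $\varepsilon=\omega(r)+\Theta(r)+\mathcal G(\mathbf f^{(t_0)})^{1/2}/r$. Then*
$$\mathrm{Err}_T\le C\Big(\int\tilde\nu\,\mathbf 1_{\{\tilde\nu<2\theta\}}+e^{-\theta^2(\tau_T-\tau_{t_0})/C}+\sqrt{\varepsilon/\theta^3}\Big).\tag{6}$$

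**Remark 9.** Damping at a rate independent of the frequency is particular to the $\dot{\mathbb H}^1$ geometry. In the example of Section 2, an $\dot{\mathbb H}^s$ gradient step multiplies $f_1$ by $1-\eta(\pi N)^{2-2s}$. Fine oscillations are amplified if $s<1$, and they survive arbitrarily long if $s>1$.

### 4.2 Regularity of the barycenter

Since $\Theta(r)\to0$, Proposition 8 already yields convergence. A rate requires a bound on $\Theta$. We obtain one from a second use of (5), this time comparing $\tilde A_i$ with its mollification.

**Proposition 10 (Modulus of continuity).** *For $0<h<1$,*
$$\Theta(h)\le C\big(\omega(h^{1/4})+|\log h|^{-1/2}\big)^{1/3}.$$
*Under the hypotheses of Theorem 4, $\Theta(h)\le Ch^{\gamma}$ with $C,\gamma>0$ depending also on $\theta_0,H,s$.*

## Reproducibility statement

All results are proved in the Appendix, and none relies on numerical computation.

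## A Technical Details

### A.1 Technical Lemmas

The first lemma is the classical divergence structure of minors (Ball, 1977). It follows by differentiating along the segment from $G'$ to $G$ and using the Piola identity.

**Lemma 11.** *Let $G,G'$ be $K$-Lipschitz with $G-\mathrm{id}$ and $G'-\mathrm{id}$ periodic, and let $\phi$ be periodic and Lipschitz. For every minor $M$,*
$$\Big|\int\phi\,\big(M(DG)-M(DG')\big)\Big|\le C\int|\nabla\phi|\,|G-G'|.$$
*If $DG,DG'\in\mathcal S$, then $\int\phi\,(\det DG'-\det DG)=\int\langle W\nabla\phi,G-G'\rangle$, where $W=\int_0^1\operatorname{cof}(tDG+(1-t)DG')\,\mathrm dt$ satisfies $0\preceq W\preceq\kappa I$.*

**Lemma 12.** *If $\sum_{i\le m}\alpha_ih_i=0$, then $\sum_{i\le m}\alpha_i|h_i|^2\le b\sum_{i<m}|h_i|^2$. For all reals $z_i$, we have $\sum_{i<m}\alpha_i^2(z_i-z_m)^2\le b\sum_{i\le m}\alpha_iz_i^2$.*

*Proof.* Cauchy–Schwarz gives $\alpha_m^2|h_m|^2\le(1-\alpha_m)\sum_{i<m}\alpha_i|h_i|^2$, which implies the first claim. For the second, take $h_i=\alpha_i(z_i-z_m)$ for $i<m$ and define $h_m$ by the constraint. Then $\sum_{i<m}h_i^2=\sum_{i\le m}\alpha_ih_iz_i$. Apply Cauchy–Schwarz and the first claim. ∎

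For a bounded periodic $g$ with Fourier coefficients $\hat g(k)$, $k\in\pi\mathbb Z^d$, define
$$\beta_g(r)^2=\sum_{k\ne0}|\hat g(k)|^2\min\Big\{r|k|,\frac1{r|k|}\Big\}^2,\qquad X_g(r)=\int_0^r\beta_g(t)^2\,\frac{\mathrm dt}t.$$
For matrix-valued $g$, set
$$\mathcal K_rg=r\nabla[g]_r,\qquad \mathcal L_rg(x)=\int_{\mathbb R^d}\int_0^1g(x-trz)\,z\,\zeta(z)\,\mathrm dt\,\mathrm dz.$$
Both operators are convolutions with measures of mass at most $C$ supported in the ball of radius $r$. Every Lipschitz map $G$ satisfies $G-[G]_r=r\mathcal L_r(DG)$.

**Lemma 13.** *(i) $X_g(r)\le\|g\|_2^2$ and $\omega(g;r)^2\le8X_g(r)$. For every periodic Lipschitz $g'$, we have $X_g(r)\le2\|g-g'\|_2^2+2r^2\|\nabla g'\|_2^2$.*

*(ii) Each of $r^{-1}\|g-[g]_r\|_{\dot{\mathbb H}^{-1}}$, $\|\mathcal K_rg\|_2$ and $\|\mathcal L_rg\|_2$ is at most $C\beta_g(r)$.*

*Proof.* Integrating term by term shows that $X_g(r)$ lies between $\frac12$ and $1$ times $\sum_k|\hat g(k)|^2\min\{1,r|k|\}^2$. Plancherel's identity then gives (i). In (ii), with $\xi=rk$, the three multipliers have sizes $|1-\hat\zeta(\xi)|/|\xi|$, $|\xi\hat\zeta(\xi)|$ and $|\int_0^1\nabla\hat\zeta(t\xi)\,\mathrm dt|$. Each is at most $C\min\{|\xi|,1/|\xi|\}$, because $\hat\zeta$ is an even Schwartz function with $\hat\zeta(0)=1$. ∎

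### A.2 Proof to Lemma 1

We drop the index $i$.

(i) Translation by a period changes $u$ by an affine function, so $\bar u-|x|^2/2$ is periodic. Since $\Delta u\le K$, the heat semigroup satisfies $e^{t\Delta}\bar u\le e^{t\Delta}u\le u+Kt$. Thus $e^{t\Delta}\bar u-Kt$ is a convex minorant of $u$, so it lies below $\bar u$. Letting $t\to0$ gives $\Delta\bar u\le K$ in distributions. The positive semidefinite measure $D^2\bar u$ therefore has a density with values in $\mathcal S$.

(ii) Let $G$ be differentiable at $x$ with $\det A(x)>0$. Then $x$ is the only minimizer of $\bar u-\langle G(x),\cdot\rangle$. The coercive function $u-\langle G(x),\cdot\rangle$ has a minimizer, which also minimizes its convex envelope with the same value. Hence $u(x)=\bar u(x)$. The first and second derivatives of $u-\bar u\in W^{2,p}_{\rm loc}$ vanish a.e. on its zero set.

(iii) The map folding $\mathbb R^d$ onto $\Omega$ by reflections is 1-Lipschitz, fixes $\Omega$ and preserves $f$. So for $y\in\Omega$ the minimum defining $f^c(y)$ can be taken over $\mathbb R^d$, and $f^c(y)=|y|^2/2-u^*(y)$ with $u^*$ the Legendre transform. Thus $S:=\nabla u^*$ equals $T_{f^c}$ a.e. on $\Omega$. By symmetry, $S$ maps almost every point of each lattice cube into that cube. For almost every $y$ we have $G^{-1}(y)=\partial u^*(y)=\{S(y)\}$. The area formula now gives both identities, and $G\circ S=\mathrm{id}$ shows that $G$ pushes $\rho$ to $\mu$. Finally, $\det A\le\kappa\operatorname{tr}A=\kappa w$ a.e. where $\det A>0$, and $w\ge0$ elsewhere. ∎

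### A.3 Proof to Proposition 2

**Invariance.** Let $\mathbf f\in\mathcal A$ and $\eta\le\sigma/b$. Both $\alpha_i$ and $\sum_{i<m}\alpha_i^2/\alpha_m$ are at most $b$. So (4) and Lemma 1(iii) give $w_i^+\ge(1-\eta b\kappa\Lambda)w_i\ge0$ for all $i\le m$. Hence $\mathbf f^+\in\mathcal A$.

**Smoothness.** Take $\mathbf f,\mathbf f'\in\mathcal A$, fix $i$ and drop it. Put $h=f'-f=u-u'$ and $\bar h=\bar u-\bar u'$, and let
$$J=\int h\,(\det A'-\det A),\qquad \bar J=\int\bar h\,(\det A'-\det A).$$
By Lemma 1(ii), $J-\bar J=\int(u-\bar u)\det A'+\int(u'-\bar u')\det A\ge0$. By Lemma 11, $J=\int\langle W\nabla h,\nabla\bar h\rangle$ and $\bar J=\int\langle W\nabla\bar h,\nabla\bar h\rangle\ge0$. Cauchy–Schwarz gives $J^2\le\kappa\|\nabla h\|_2^2\,\bar J$, and therefore $J\le\kappa\|\nabla h\|_2^2$.

The points $S(y)$ and $S'(y)$ attain the minima defining $f^c(y)$ and $(f')^c(y)$. Adding the two optimality inequalities gives $h(S'(y))\ge h(S(y))$. Using Lemma 1(iii) also for the uniform density, we get
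$$\int h\,(\rho'-\rho)=\int_\Omega\big(h(S')-h(S)\big)\,\mathrm d\mu\le\Lambda J\le\kappa\Lambda\|\nabla h\|_2^2.$$
Apply this to $\mathbf f$ and each point of the segment from $\mathbf f$ to $\mathbf f'$, integrate the directional derivative of $\mathcal D$, and use Lemma 12. In the norm of $(\dot{\mathbb H}^1)^{m-1}$, this yields
$$\mathcal D(\mathbf f')\ge\mathcal D(\mathbf f)+\langle\boldsymbol\nabla\mathcal D(\mathbf f),\mathbf f'-\mathbf f\rangle-\frac{b\kappa\Lambda}2\|\mathbf f'-\mathbf f\|^2.\tag{7}$$
In particular, $\mathcal D(\mathbf f^+)\ge\mathcal D(\mathbf f)+\frac\eta2\|\boldsymbol\nabla\mathcal D(\mathbf f)\|^2$.

**The maximizer.** By compactness, $\mathcal D$ has a maximizer $\tilde{\mathbf f}$ over $\mathcal A$. Invariance and the last inequality force $\boldsymbol\nabla\mathcal D(\tilde{\mathbf f})=0$, so all $\tilde\rho_i$ equal one density $\nu$. Since $\sum_i\alpha_i\tilde f_i=0$,
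$$\mathcal B(\nu)\le\sum_i\frac{\alpha_i}2\int_\Omega|\tilde S_i(y)-y|^2\,\mathrm d\mu_i=\sum_i\alpha_i\int_\Omega\big(\tilde f_i^c+\tilde f_i(\tilde S_i)\big)\,\mathrm d\mu_i=\mathcal D(\tilde{\mathbf f}).$$
By weak duality, $\nu=\tilde\nu$ and $\tilde{\mathbf f}$ is a global maximizer.

**Part (i).** We have $\mathcal G(\mathbf f)=\sum_i\alpha_i\int(u_i^*-\tilde u_i^*)(\tilde G_i)\,\tilde\nu$. Moreover, $\tilde u_i^*(\tilde G_i)=\langle x,\tilde G_i\rangle-\tilde u_i$ holds $\tilde\nu$-a.e., and $\sum_i\alpha_i\tilde u_i=\sum_i\alpha_iu_i$. Hence
$$\mathcal G(\mathbf f)=\sum_i\alpha_i\int\big(u_i+u_i^*(\tilde G_i)-\langle x,\tilde G_i\rangle\big)\tilde\nu\ge\sum_i\alpha_i\int\Big(u_i-\bar u_i+\frac{|G_i-\tilde G_i|^2}{2K}\Big)\tilde\nu.\tag{8}$$
The inequality holds because $u_i^*=\bar u_i^*$ is $1/K$-strongly convex.

**Part (ii).** Let $D_t=\|\mathbf f^{(t)}-\tilde{\mathbf f}\|^2$, so that $D_0\le C$. The ascent inequality shows that the gap is nonincreasing. Together with the concavity bound $\mathcal G(\mathbf f)\le\langle\boldsymbol\nabla\mathcal D(\mathbf f),\tilde{\mathbf f}-\mathbf f\rangle$, it gives
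$$2\eta_t\,\mathcal G(\mathbf f^{(t+1)})\le D_t-D_{t+1}.\tag{9}$$
Summing over $t$ proves (ii).

**Part (iii).** Now $\nabla\tilde u_i=\tilde G_i$ a.e. The function $e_i=u_i-\bar u_i\ge0$ satisfies $-\Delta e_i\le K$, so $\int|\nabla e_i|^2\le K\int e_i$. Since $\nabla(u_i-\tilde u_i)=\nabla e_i+G_i-\tilde G_i$, inequality (8) gives $\theta_0D_t\le C\mathcal G(\mathbf f^{(t)})$. Then (9) yields $D_t\le Ce^{-\theta_0\tau_t/C}$. Finally, (7) at $\tilde{\mathbf f}$ gives $\mathcal G(\mathbf f^{(t)})\le CD_t$. ∎

### A.4 Proof to Lemma 7

By continuity we may assume that $A$ and $P$ are invertible. Put
$$Q=\operatorname{tr}\big((A-P)(\operatorname{cof}A)(A-P)\big).$$
Expanding and using $A\operatorname{cof}A=(\det A)I$, we find
$$\det A\,\operatorname{tr}(A-P)=Q+\operatorname{tr}P\,(\det A-\det P)-\operatorname{tr}\big(P^2(\operatorname{cof}A-\operatorname{cof}P)\big).\tag{10}$$
We bound $Q$ from below in two ways. First, $\operatorname{cof}A\succeq(\det A/K)I$ gives $Q\ge\det A\,|A-P|^2/K$.

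Second, let $L=(d+1)\kappa/2$. We claim that $\Phi(B)=L\operatorname{tr}B^{-1}-\det B^{-1}$ is convex on the convex set $\{B\succ0:\operatorname{tr}B^{-1}\le K\}$. For a symmetric direction $Z$, put $Y=B^{-1/2}ZB^{-1/2}$. The second derivative of $\Phi$ in this direction is
$$2L\operatorname{tr}(B^{-1}Y^2)-\det B^{-1}\big((\operatorname{tr}Y)^2+\operatorname{tr}Y^2\big).$$
This is nonnegative, because $(\operatorname{tr}Y)^2\le d\operatorname{tr}Y^2$ and $(\det B^{-1})I\preceq\kappa B^{-1}$. The tangent inequality for $\Phi$ at $P^{-1}$, evaluated at $A^{-1}$, reads
$$L\,\frac Q{\det A}\ge\det A-\det P+\det P\,\big(\operatorname{tr}(PA^{-1})-d\big).$$
Multiplying by $\det A$ and rearranging gives
$$LQ\ge(\det A-\det P)^2+\det P\,\Big(\operatorname{tr}\big(P(\operatorname{cof}A-\operatorname{cof}P)\big)-(d-1)(\det A-\det P)\Big).$$
In (10), apply each of the two bounds to $Q/2$ and multiply by $q$. Since $q/(2L)\ge\sigma q^2$, we obtain (5). ∎

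### A.5 Proof to Proposition 8

Let $\chi=\min\{1,(\tilde\nu/\theta-1)_+\}$. Then $\chi\le\tilde\nu/\theta$, $\chi=0$ where $\tilde\nu\le\theta$, and $\chi=1$ where $\tilde\nu\ge2\theta$. Consider an iterate $\mathbf f=\mathbf f^{(t)}$ with $t\ge t_0$. By Lemma 1, all densities and Jacobians below are bounded by $C$. By Proposition 2,
$$\int\chi\,|G_i-\tilde G_i|\le Cr\varepsilon/\theta.\tag{11}$$

**Step 1: coercivity.** We claim that for every $i\le m$,
$$\int\chi(w_i-\tilde w_i)\rho_i\ge\int\chi\Big(\sigma(\rho_i-\tilde\nu)^2+\frac{\rho_i}{2K}|A_i-\tilde A_i|^2\Big)-\frac{C\varepsilon}\theta.\tag{12}$$
Drop the index $i$. Apply (5) with $P=\tilde A$ and $q=[\mu]_r(\tilde G)$, multiply by $\chi$ and integrate. Lemma 1(iii), the bound $|\nabla[\mu]_r|\le C/r$ and (11) give
$$\|q\det\tilde A-\tilde\nu\|_1\le\omega(r),\qquad\int\chi\,|q\det A-\rho|\le\omega(r)+\frac Cr\int\chi|G-\tilde G|\le\frac{C\varepsilon}\theta.$$
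So we may replace $q\det A$ by $\rho$ and $q\det\tilde A$ by $\tilde\nu$ at a cost of $C\varepsilon/\theta$. Where $\chi\rho>0$, Lemma 1(ii) gives $\operatorname{tr}(A-\tilde A)=w-\tilde w$. It remains to prove that
$$\Big|\int\phi\,\big(M(A)-M(\tilde A)\big)\Big|\le\frac{C\varepsilon}\theta\qquad\text{for }\phi=\chi\,q\,p_M(\tilde A).\tag{13}$$

We first bound the modulus of $\phi$. For $|z|\le r$, write $\delta g=g(\cdot+z)-g$. Since $|\delta\chi|\le|\delta\tilde\nu|/\theta$ and $\tilde\nu|\delta\tilde A|\le|\delta(\tilde\nu\tilde A)|+C|\delta\tilde\nu|$, we have
$$|\delta\phi|\le\frac C\theta\big(|\delta\tilde\nu|+|\delta(\tilde\nu\tilde A)|+\tilde\nu|\delta q|\big).$$
If $|y'-y|\le Kr$, then
$$|[\mu]_r(y')-\mu(y)|\le U(y):=Cr^{-d}\int_{|v|\le(K+1)r}|\mu(y+v)-\mu(y)|\,\mathrm dv.$$
Hence $|\delta q|\le2U(\tilde G)$, and $\int\tilde\nu|\delta q|\le2\int\mu U\le C\omega(r)$. This shows that $\omega(\phi;r)\le C\varepsilon/\theta$.

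Next, the function $g=|G-\tilde G|$ is $2K$-Lipschitz, so $g(x)\le\min\{g(x),g(x+z)\}+2Kr$. Together with $|\phi|\le C\chi$ and (11), this gives
$$\int|\delta\phi|\,g\le2\int|\phi|\,g+2Kr\,\omega(\phi;r)\le Cr\varepsilon/\theta.$$
The gradient $\nabla[\phi]_r$ is an integral of the differences $\delta\phi$ against a kernel of mass $C/r$. Hence $\int|\nabla[\phi]_r|\,g\le C\varepsilon/\theta$. Now write $\phi=[\phi]_r+(\phi-[\phi]_r)$. Lemma 11 handles the first part, and $\|\phi-[\phi]_r\|_1\le\omega(\phi;r)$ handles the second. This proves (13), and thus (12).

**Step 2: contraction.** Define
$$E=\frac12\sum_{i<m}\int\chi(w_i-\tilde w_i)^2,\qquad R=\sum_{i\le m}\alpha_i\int\chi\big((\rho_i-\tilde\nu)^2+\rho_i|A_i-\tilde A_i|^2\big),$$
and $\mathcal J=\sum_{i\le m}\alpha_i\int\chi(w_i-\tilde w_i)\rho_i$. Since $\sum_{i\le m}\alpha_i(w_i-\tilde w_i)=0$, the update (4) gives
$$E^+=E-\eta\mathcal J+\frac{\eta^2}2\sum_{i<m}\alpha_i^2\int\chi(\rho_i-\rho_m)^2.$$
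By Lemma 12 and $\eta b\le\sigma$, the last term is at most $\frac{\eta\sigma}2\sum_i\alpha_i\int\chi(\rho_i-\tilde\nu)^2$. So (12) yields
$$E^+\le E-\eta R/C+C\eta\varepsilon/\theta.$$
On $\{\chi>0\}$ we have
$$\theta|w_i-\tilde w_i|\le\tilde\nu|w_i-\tilde w_i|\le K|\rho_i-\tilde\nu|+\sqrt d\,\rho_i|A_i-\tilde A_i|.$$
Thus $\theta^2E\le CR$, and $E^+\le(1-\eta\theta^2/C)E+C\eta\varepsilon/\theta$. Iterating from $t_0$, where $E\le C$, we get
$$E_T\le Ce^{-\theta^2(\tau_T-\tau_{t_0})/C}+C\varepsilon/\theta^3.$$

**Step 3: conclusion.** Replacing every $\rho_i$ by $\rho_i-\tilde\nu$ does not change $\mathcal J$, so $\mathcal J\le C\sqrt{ER}$. Combined with (12), this gives $R\le C(E+\varepsilon/\theta)$. Finally, use $\|\rho_i-\tilde\nu\|_1=2\int(\tilde\nu-\rho_i)_+$ and split the integrals in $\mathrm{Err}_T$ according to whether $\tilde\nu<2\theta$. Cauchy–Schwarz gives
$$\mathrm{Err}_T\le C\int\tilde\nu\,\mathbf 1_{\{\tilde\nu<2\theta\}}+C\sqrt{R_T},$$
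which proves (6). ∎

### A.6 Proof to Proposition 10

Only the maximizer appears in this proof, so we drop the tildes. For $r\le1$, set
$$P_i=[A_i]_r\in\mathcal S,\qquad q_i=[\mu_i]_r(G_i),\qquad n_i=q_i\det P_i,\qquad V=\mathrm{id}-\sum_i\alpha_iG_i.$$
The functions $P_i,q_i,n_i$ are bounded by $C$ and are $C/r$-Lipschitz, and $\|q_i\det A_i-\nu\|_1\le\omega(r)$. The field $V$ is periodic and Lipschitz. By Lemma 1(ii), $V$ and $\operatorname{div}V$ vanish a.e. on $\Sigma=\{\nu>0\}$. Hence $\sum_i\alpha_i\operatorname{tr}(A_i-P_i)=\operatorname{div}[V]_r$ a.e. on $\Sigma$.

Let $0\le\lambda\le C$ be a periodic Lipschitz weight. Apply (5) to $(A_i,P_i,q_i)$, multiply by $\alpha_i\lambda$, sum and integrate. Treating the minors by Lemma 11 with $G'=[G_i]_r$, we obtain
$$\begin{aligned}\sum_i\int\lambda\big(\nu|A_i-P_i|^2+(\nu-n_i)^2\big)\le{}&C\omega(r)+C\Big|\int\lambda\nu\operatorname{div}[V]_r\Big|\\&+C\sum_i\int\big(r|\nabla\lambda|+r\lambda|\nabla q_i|+\lambda|\mathcal K_rA_i|\big)|\mathcal L_rA_i|.\end{aligned}\tag{14}$$

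**The general case.** Take $\lambda=[\nu]_r$ and $g=(\nu,A_1,\dots,A_m)$, and put $\epsilon=\beta_g(r)+\omega(r)\le C$. By Lemma 13(ii), the last term of (14) is at most $C\epsilon$, and
$$\Big|\int\psi\,(\nu-\lambda)\Big|\le C\epsilon\qquad\text{for periodic }\psi\text{ with }|\nabla\psi|\le C/r.\tag{15}$$
Using (15) with $\psi=\lambda\operatorname{div}[V]_r$ and then integrating by parts,
$$\Big|\int\lambda\nu\operatorname{div}[V]_r\Big|\le C\epsilon+\Big|\int\lambda^2\operatorname{div}[V]_r\Big|\le C\epsilon+\frac Cr\int\lambda\,|[V]_r|.$$
Every point with $\lambda>0$ is within distance $r$ of a zero of $V$, so $|[V]_r|\le C_1r$ there. Apply (15) to $\psi=\min\{|[V]_r|/r,\,C_1\}$. Since $\nu V=0$ and $[V]_r-V=r\sum_i\alpha_i\mathcal L_rA_i$,
$$\frac1r\int\lambda\,|[V]_r|=\int\lambda\psi\le C\epsilon+\frac1r\int\nu\,|[V]_r-V|\le C\epsilon.$$
Thus the left side of (14) is at most $C\epsilon$.

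We now remove the weight. For $\theta>0$, apply (15) to $\psi=(2\theta-\lambda)_+$. Since $\lambda\psi\le\theta^2$, we get $\int\nu\,\mathbf 1_{\{\lambda<\theta\}}\le\theta+C\epsilon/\theta$. Splitting according to whether $\lambda<\theta$, and choosing $\theta=\epsilon^{1/3}$,
$$\int\nu|A_i-P_i|+\int(\nu-n_i)_+\le C\big(\theta+\epsilon/\theta+\sqrt{\epsilon/\theta}\big)\le C\epsilon^{1/3}.$$
(If $\epsilon=0$, let $\theta\to0$ instead.) Lemma 11 with $\phi=q_i$ gives $|\int(\nu-n_i)|\le C\epsilon$. Hence
$$\|\nu-n_i\|_1+\|\nu A_i-n_iP_i\|_1\le C\epsilon^{1/3}.$$
Since $n_i$ and $n_iP_i$ are $C/r$-Lipschitz, it follows that $\Theta(h)\le C(\epsilon^{1/3}+h/r)$. As $X_g(1)\le C$, some $r\in[h^{1/2},h^{1/4}]$ satisfies $\beta_g(r)^2\le C/|\log h|$. This choice proves the first claim.

**The nondegenerate case.** Constants may now depend on $\theta_0,H,s$. Take $\lambda=[\mathbf 1_\Sigma]_r$ and $g=(\nu,\mathbf 1_\Sigma A_1,\dots,\mathbf 1_\Sigma A_m)$. Then $\|\lambda-\mathbf 1_\Sigma\|_1+r\|\nabla\lambda\|_1\le Cr^s$.

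Suppose that $|v|\le C$ and $v=0$ on $\Sigma$, and let $\mathcal M$ be convolution with a measure of mass at most $C$ supported in the ball of radius $r$. Then $\int\lambda|\mathcal Mv|\le C\omega(\mathbf 1_\Sigma;r)\le Cr^s$. We apply this to $v=\operatorname{div}V$ and to $v=(1-\mathbf 1_\Sigma)A_i$. With Lemma 13(ii), it gives
$$\int\lambda\,|\operatorname{div}[V]_r|\le Cr^s,\qquad\int\lambda\big(|\mathcal K_rA_i|^2+|\mathcal L_rA_i|^2\big)\le C\big(\beta_g(r)^2+r^s\big).$$
Since $\mathbf 1_\Sigma\le\nu/\theta_0$ and $G_i$ pushes $\nu$ to $\mu_i$, we also have
$$r\int\lambda|\nabla q_i|\le Cr^s+Cr\int\mu_i\,|\nabla[\mu_i]_r|\le Cr^s.$$
As $|\mathcal L_rA_i|\le C$, the right side of (14) is at most $C(\beta_g(r)^2+r^s)$.

Let $g'=(\lambda n_1,\lambda P_1,\dots,\lambda P_m)$. By (14) and $\nu\ge\theta_0\mathbf 1_\Sigma$, we have $\|g-g'\|_2^2\le C(\beta_g(r)^2+r^s)$. The estimates on $\nabla\lambda$, $\nabla q_i$ and $\mathcal K_rA_i=r\nabla P_i$ give the same bound for $r^2\|\nabla g'\|_2^2$. Since $\beta_g(r)^2=rX_g'(r)$, Lemma 13(i) yields
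$$X_g(r)\le C_2\big(rX_g'(r)+r^s\big),\qquad0<r\le1.$$
With $\gamma_0=\min\{1/C_2,\,s/2\}$, this implies $(r^{-\gamma_0}X_g)'\ge-r^{s-\gamma_0-1}$. Integrating from $h$ to $1$ gives $X_g(h)\le Ch^{\gamma_0}$. Each $\nu A_i$ is a product of two bounded components of $g$, so Lemma 13(i) gives $\Theta(h)\le Ch^{\gamma_0/2}$. ∎

### A.7 Proof to Theorems 3 and 4

Since $\mathrm{Err}_T\le C$, we may assume $\tau:=\tau_T\ge4$. Let $t_0$ be the first index with $\tau_{t_0}\ge\tau/2$. Because $\eta_t\le1$, we have $\tau-\tau_{t_0}\ge\tau/4$. Proposition 2 gives $\mathcal G(\mathbf f^{(t_0)})\le C/\tau$.

For Theorem 3, let $\delta=\omega(\tau^{-1/16})+(\log\tau)^{-1/2}$, which we may assume is at most $1$. Take $r=\tau^{-1/4}$ and $\theta=\delta^{1/15}$. By Proposition 10, $\varepsilon\le C\delta^{1/3}=C\theta^5$. The first and third terms in (6) are therefore at most $C\theta$. The second is at most $C/(\theta^2\tau)$, which is at most $C\theta$ because $\theta^3\ge(\log\tau)^{-1/10}$. Convergence in $L^p$ follows since the densities are uniformly bounded.

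For Theorem 4, take $\theta=\min\{1,\theta_0/2\}$, so that the first term in (6) vanishes. By Proposition 10, $\omega(r)+\Theta(r)\le Cr^{\gamma_1}$ for some $\gamma_1>0$. The choice $r=\tau^{-1/4}$ proves (i). In case (ii), Proposition 2(iii) gives $\mathcal G(\mathbf f^{(t_0)})\le Ce^{-4\gamma_2\tau}$ for some $\gamma_2>0$, and we choose $r=e^{-\gamma_2\tau}$. ∎

### A.8 Proof to Theorem 6

In one dimension, $w_i\ge0$ means that $u_i$ is convex, so $G_1+G_2=2\,\mathrm{id}$. Let $F_i$ be the distribution function of $\mu_i$. Fix $x\in(0,1)$ and write $y_t=G_1^{(t)}(x)$. Integrating (4) over $[0,x]$ gives
$$y_0=x,\qquad y_{t+1}=y_t+\frac{\eta_t}2\big(F_2(2x-y_t)-F_1(y_t)\big).\tag{16}$$

Let $\mu_2(y)=\frac12+y$. To define $\mu_1$, cut $[0,1]$ into $N$ equal cells. Independently in each cell, let $\mu_1$ equal $3/2$ on one half and $1/2$ on the other, with the order decided by a fair coin. Then $|F_1(y)-y|\le1/N$. Both $F_1(y)$ and $\mu_1(y)$ depend only on the coin of the cell containing $y$.

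Let $\bar y_t$ solve (16) with $F_1=\mathrm{id}$. By induction, $|y_t-\bar y_t|\le C_T/N$ for all $t\le T$ and all outcomes. The function $\psi(y)=F_2(2x-y)-y$ is $5/2$-Lipschitz, and $\psi(x)=(x^2-x)/2<0$. Since $\eta_t\le1/9$, induction gives $\psi(\bar y_t)<0$ for all $t$. So the sequence $\bar y_t$ is strictly decreasing. For large $N$, the cells within $C_T/N$ of $\bar y_T$ are therefore distinct from the cells within $C_T/N$ of $\bar y_0,\dots,\bar y_{T-1}$.

Condition on the coins of the latter cells. By (4), (16) and Lemma 1(iii), for almost every $x$ they determine $y_T$, the value $w=w_1^{(T)}(x)\in[0,2]$, and
$$\rho_2^{(T)}(x)=\mu_2(2x-y_T)(2-w)\ge1-w/2.$$
On the other hand, $\rho_1^{(T)}(x)=\mu_1(y_T)\,w$ equals $w/2$ or $3w/2$ with equal conditional probability. The conditional mean of $|\rho_1^{(T)}(x)-\rho_2^{(T)}(x)|$ is thus at least $\max\{w/2,\,1-3w/2\}\ge1/4$. By Fatou's lemma,
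$$\liminf_{N\to\infty}\mathbb E\,\big\|\rho_1^{(T)}-\rho_2^{(T)}\big\|_1\ge\frac14.$$
Hence some outcome has $\|\rho_1^{(T)}-\rho_2^{(T)}\|_1\ge1/5$, and the triangle inequality completes the proof. ∎
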